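# Symmetries of Ghosts in Neural Networks: Rigidity, Inversion and Hilbert Geometry of the Null Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide network has many parameter distributions, called *ghosts*, that contribute nothing to its output. If every hidden neuron is moved by a fixed rule, ghosts usually become visible. We ask which invertible rules preserve the space of ghosts. Under a mild smoothness condition on the rule, we give the complete answer for the step function, ReLU and its powers, on every bounded convex input domain of dimension at least two. Up to a scalar, the only such rules are projective changes of the input, with one family of exceptions. For the step function on a simplex, replacing every weight by its reciprocal preserves the ghosts. Exceptions occur exactly for the step function on the base of a symmetric cone of rank at least three. The proof shows that every symmetry of the ghosts extends holomorphically and induces an isometry of a Hilbert geometry.

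## 1 Introduction

An overparametrized network represents the same function in many ways. Sonoda, Ishikawa and Ikeda (2021) described this redundancy as the null space of the integral representation operator, and called its elements ghosts. They also observed that a linear modulation of the parameter distribution can bring a ghost into the output. Their criterion is stated through the coefficients of the modulation in a ridgelet basis, and they left the study of specific modulations for future work.

In this study, we consider modulations that act on one neuron at a time. The hidden parameter $v$ is moved to $\Phi(v)$, and its output weight is multiplied by $w(v)$. The new function is determined by the old function exactly when ghosts are sent to ghosts. This suggests a question: *what is the symmetry group of the ghosts?*

Some symmetries are evident, since a linear map of the hidden parameters amounts to a projective change of the input. One might expect no others, but there are. Let the input $p=(p_0,\dots,p_m)$ range over probability vectors, and let $\nu$ be any finite signed measure on weight vectors with nonzero entries. We prove that

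$$
\int \operatorname{sgn}\Big(\sum_i v_ip_i\Big)d\nu(v)=0\ \text{ for a.e. }p
\iff
\int \operatorname{sgn}\Big(\sum_i \frac{p_i}{v_i}\Big)d\nu(v)=0\ \text{ for a.e. }p. \tag{1}
$$

Thus two threshold networks that agree on the simplex still agree after all their weights are inverted. The same holds for inputs that are density matrices, with matrix inversion. Our main theorem lists every symmetry of this kind. In particular, there is no nonprojective symmetry on a ball or a cube, and none for ReLU on any bounded convex domain.

Earlier classifications of network symmetries concern transformations of finite networks that leave the function unchanged (Sussmann, 1992; Vlačić and Bölcskei, 2021; Ramakrishnan, 2026). Our transformations may change the function, and they are constrained by relations among infinitely many neurons. The Radon-domain theory of such relations (Ongie et al., 2020; Parhi and Nowak, 2021; Unser, 2023) describes null spaces and norms. To our knowledge, their symmetries have not been classified and (1) has not been observed. Appendix A credits the ideas that we borrow.

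### 1.1 Contributions of this study

**Structure theorem (Theorem 4).** We determine all symmetries of the ghosts. For the step function, their group modulo scalars is the isometry group of the Hilbert geometry of the polar of the input domain.

**Inversion of weights (Lemma 5).** We construct nonlinear rules that send ghosts to ghosts, including (1).

**Holomorphic extension (Lemmas 6–8).** We show that every symmetry is birational and extends to an automorphism of a complex domain attached to the inputs.

## 2 Preliminaries

In this section, we define the ghosts and their symmetries, and recall the required facts about cones. Proofs are given in Appendix B.

**Notations.** Throughout, $m\ge2$ and $\Omega\subset\mathbb R^m$ is nonempty, bounded, open and convex. The activation is $\sigma(t)=t_+^k$ for an integer $k\ge0$, so $k=0$ is the step function and $k=1$ is ReLU. We write $v=(a,b)$ and $\bar x=(x,-1)$, so that $v\cdot\bar x=a\cdot x-b$. The dot product is complex bilinear.

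$\mathbb P$ denotes complex projective $m$-space, and $H_x:=\{[z]\in\mathbb P\mid z\cdot\bar x=0\}$. Its set of real points $H_x(\mathbb R)$ consists of the hyperplanes through $x$. We write $f\asymp g$ when $f$ and $g$ are bounded by constant multiples of each other.

### 2.1 Integral representation and ghosts

For $c\neq0$, the functions $\sigma(ct)$ and $c^k\operatorname{sgn}(c)\sigma(t)$ differ on $t\ne0$ by a polynomial of degree at most $k$. Modulo polynomials, one neuron per hyperplane therefore suffices. We put

$$
\mathbb S_+:=\{a\in\mathbb R^m\mid |a|=1,\ a_1>0\},\qquad
\mathcal V:=\{(a,a\cdot x)\mid a\in\mathbb S_+,\ x\in\Omega\}.
$$

Up to a null set, $\mathcal V$ is the set of hyperplanes that meet $\Omega$. We also regard it as a subset of $\mathbb P$.

**Definition 1 (Ghosts).** For $\gamma\in L^1(\mathcal V)$, let

$$
S[\gamma](x):=\int_{\mathcal V}\gamma(a,b)\,\sigma(a\cdot x-b)\,da\,db,\qquad x\in\Omega.
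$$

The *space of ghosts* $\mathcal N$ consists of all $\gamma$ for which $S[\gamma]$ is a polynomial of degree at most $k$.

Neurons whose hyperplanes miss $\Omega$ span exactly these polynomials. Hence $\gamma\in\mathcal N$ means that $\gamma$ can be completed by such neurons to a network that vanishes on $\Omega$.

Unlike Sonoda et al., we work on a bounded domain and have removed the redundancy caused by rescaling. The space $\mathcal N$ is still infinite-dimensional (see Appendix B.2).

### 2.2 Neuron-wise reparametrizations

**Definition 2 (Symmetries).** A *reparametrization* is a pair $(\Phi,w)$ such that

- $\Phi:O\to O'$ is a $C^1$-diffeomorphism between open subsets of full measure in $\mathcal V$;
- $\partial_b\Phi$ and $\partial_b(\Phi^{-1})$ are integrable;
- $w:\mathcal V\to\mathbb R$ is measurable, and $w$ and $1/w$ are bounded.

It acts on $L^1(\mathcal V)$ by the pushforward $A[\gamma]:=\Phi_*(w\gamma)$, so that

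$$
S[A[\gamma]](x)=\int_{\mathcal V}\gamma(v)\,w(v)\,\sigma(\Phi(v)\cdot\bar x)\,dv .
$$

We call $A$ a *symmetry* if $A\mathcal N=\mathcal N$.

The map $\Phi$ may jump across the complement of $O$. The integrability condition holds when $\Phi$ is bi-Lipschitz. It also holds when $\Phi$ and $\Phi^{-1}$ are restrictions of semialgebraic maps, whose coordinates have boundedly many monotone pieces on each line. The inverse of a symmetry is a symmetry.

### 2.3 The dual cone

Consider the open convex cones

$$
C:=\{\lambda\bar x\mid\lambda>0,\ x\in\Omega\},\qquad
\Gamma:=\{v\mid v\cdot\bar x>0\text{ for all }x\in\overline\Omega\},
$$

which are dual to each other. The projectivization $\mathbb P\Gamma$ is the set of hyperplanes that miss $\overline\Omega$, and it is projectively equivalent to the interior of a polar body of $\Omega$. We also put

$$
\mathcal T:=\mathbb R^{m+1}+i\Gamma,\qquad
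D:=\{[z]\in\mathbb P\mid z\cdot\bar x\neq0\text{ for all }x\in\overline\Omega\}.
$$

A compact convex subset of $\mathbb C\setminus\{0\}$ lies in an open half-plane bounded by a line through $0$. Hence $D$ is the image of $\mathcal T$ in $\mathbb P$. The real points of $D$ form $\mathbb P\Gamma$.

**Projective symmetries.** Let $L$ be linear with $L\Gamma=\Gamma$. Write $Lv=c(v)\Phi(v)$ with $\Phi(v)\in\mathcal V$, and let $A_L$ be the reparametrization $(\Phi,c^k\operatorname{sgn}c)$. We have $L^\top\bar x=\lambda(x)\overline{\tau(x)}$, where $\lambda>0$ is affine and $\tau$ is a projective automorphism of $\Omega$. Modulo polynomials, $A_L$ turns a network $f$ into $\lambda^k f\circ\tau$. This operation preserves the polynomials of degree at most $k$, so $A_L$ is a symmetry.

**Symmetric cones.** A cone is *symmetric* if it is homogeneous and self-dual for some inner product. Thus $\Gamma$ is symmetric if and only if $C$ is. In that case $\mathbb R^{m+1}$ is a Euclidean Jordan algebra of some rank $r\geq 2$, with the following properties (Faraut and Korányi, 1994).

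- There is a homogeneous polynomial $\det$ of degree $r$. The inversion $\iota(v)=v^{-1}$ is an involution of $\{\det\ne0\}$ that preserves $\Gamma$ and $-\Gamma$.
- The adjugate $v^\#:=\det(v)v^{-1}$ is a homogeneous polynomial map of degree $r-1$, and $(v^\#)^\#=\det(v)^{r-2}v$.
- The map $z\mapsto-z^{-1}$ is a holomorphic automorphism of $\mathcal T$.
- There are independent vectors $c_1,\dots,c_r$ such that $\sum t_ic_i$ has determinant $\prod t_i$ and inverse $\sum t_i^{-1}c_i$. It lies in $\overline\Gamma$ exactly when all $t_i\ge0$.

Rank two corresponds to ellipsoids $\Omega$, and then $\iota$ acts projectively. For $r\ge3$ it does not, by the last property. A simplex has rank $m+1$, and the density matrices of size $r$ have rank $r$.

For $k=0$, write $v^{-1}=c(v)\Phi(v)$ with $\Phi(v)\in\mathcal V$, and let $A_\iota$ be the reparametrization $(\Phi,\operatorname{sgn}c)$. It is an involution.

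**Hilbert metric.** With $\rho_{xy}(z):=(z\cdot\bar x)/(z\cdot\bar y)$, the Hilbert metric on $\mathbb P\Gamma$ is

$$
d(u,v):=\sup_{x,y\in\overline\Omega}\log\frac{\rho_{xy}(u)}{\rho_{xy}(v)} .
$$

**Theorem 3 (Walsh, 2018).** *If $\Gamma$ is symmetric of rank at least three, the projective automorphisms of $\mathbb P\Gamma$ form a subgroup of index two in the isometry group of $(\mathbb P\Gamma,d)$. Otherwise the two groups coincide.*

## 3 Main results

### 3.1 Structure theorem

**Theorem 4 (A structure theorem for the symmetries of ghosts).** *Let $\kappa$ range over the nonzero real numbers, and $L$ over the linear automorphisms of $\Gamma$.*

1. *If $k=0$ and the cone over $\Omega$ is symmetric of rank at least three, then the symmetries are exactly the operators $\kappa A_L$ and $\kappa A_LA_\iota$.*
2. *In every other case, the symmetries are exactly the operators $\kappa A_L$.*

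*In particular, for $k=0$ the group of symmetries modulo scalars is isomorphic to the isometry group of $(\mathbb P\Gamma,d)$.*

No smoothness or strict convexity of $\partial\Omega$ is assumed. Note that $\Phi$ is given on the hyperplanes that meet $\Omega$, whereas the isometry acts on those that miss it. Analytic continuation connects the two.

### 3.2 Inversion of weights

The following lemma supplies the exceptional symmetry.

**Lemma 5.** *Let $\Theta$ be a rational self-map of $\mathbb C^{m+1}$ with real coefficients, homogeneous of degree $-1$ and holomorphic on $\mathcal T$, with $\Theta(\mathcal T)\subset-\mathcal T$. Let $\nu$ be a finite signed measure carried by the real points at which $\Theta$ is regular and nonzero. Then for every constant $c$,*

$$
\int\operatorname{sgn}(v\cdot\bar x)\,d\nu(v)=c\ \text{ a.e. in }\Omega
\quad\Longrightarrow\quad
\int\operatorname{sgn}(\Theta(v)\cdot\bar x)\,d\nu(v)=c\ \text{ a.e. in }\Omega .
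$$

On a simplex, let $p_i$ be the barycentric coordinates of $x$, and let $v_i$ be the values of $v\cdot\bar x$ at the vertices. Then $\Gamma$ is the positive orthant, and the choice $\Theta=\iota$ gives (1).

### 3.3 Holomorphic extension

The converse rests on four lemmas, in which $A=(\Phi,w)$ is a symmetry. Let $\phi(v)\in\mathbb S_+$ be the first component of $\Phi(v)$, and put

$$
Y_x:=\{v\in O\mid\Phi(v)\cdot\bar x=0\},\qquad
B_x(a):=\{b\mid(a,b)\in Y_x,\ \partial_b\Phi(a,b)\cdot\bar x\ne0\}.
$$

The hypersurface $Y_x$ consists of the neurons that pass through $x$ after they are moved. We first show that it is algebraic.

**Lemma 6.** *For a.e. $x\in\Omega$, the following hold.*

(i) *There is a real homogeneous polynomial $P_x$ that vanishes on $Y_x$, has no zero in $D$, and satisfies $P_x(a,\zeta)=\prod_{b\in B_x(a)}(\zeta-b)$ for a.e. $a\in\mathbb S_+$.*

(ii) *For every real homogeneous polynomial $P$ vanishing on $Y_x$, there is a tensor-valued homogeneous polynomial $Q$ of degree $k+\deg P$ such that*

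$$
Q(v)=\frac{w(v)\,\partial_bP(v)}{|\partial_b\Phi(v)\cdot\bar x|}\,\phi(v)^{\otimes(k+1)} \tag{2}
$$

*for a.e. $a\in\mathbb S_+$ and all $b\in B_x(a)$. In particular, (2) holds a.e. on $Y_x$.*

Next, these hypersurfaces are assembled into one variety.

**Lemma 7.** *The Zariski closure $Z\subset\mathbb P\times\mathbb P$ of the graph of $\Phi$ is irreducible of dimension $m$. Moreover:*

(i) *for a.e. $x\in\Omega$, if $(z,z')\in Z$ and $z'\in H_x$, then $z\notin D$;*

(ii) *for a.e. $v'\in\mathcal V$, the only real point of $Z$ over $v'$ is $(\Phi^{-1}(v'),v')$.*

At this stage $Z$ could still have nonreal branches. The shape of $\partial D$ excludes them.

**Lemma 8.** *$\Phi$ is the restriction of a real birational map of $\mathbb P$. This map is a holomorphic automorphism of $D$ and restricts to an isometry of $(\mathbb P\Gamma,d)$.*

It remains to determine the output weights.

**Lemma 9.** (i) *If $\Phi$ is the identity, then $w$ is constant a.e.* (ii) *If $\Gamma$ is symmetric of rank $r\ge3$ and $\Phi$ is the projective action of $\iota$, then $k=0$.*

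## 4 Symmetries in the finite models

For finite networks, the inversion symmetry gives an estimate that is uniform in the width.

**Corollary 10.** *Let $\Gamma$ be symmetric and $K\subset\{\det\ne0\}$ be compact. For every $\varepsilon>0$ there is $\delta>0$ such that, for any finite family of $v_j\in K$ and real $\beta_j$ with $\sum|\beta_j|\le1$,*

$$
\Big\|\sum_j\beta_j\operatorname{sgn}(v_j\cdot\bar x)\Big\|_{L^1(\Omega)}\le\delta
\quad\Longrightarrow\quad
\Big\|\sum_j\beta_j\operatorname{sgn}(v_j^{-1}\cdot\bar x)\Big\|_{L^1(\Omega)}\le\varepsilon .
$$

Conversely, suppose that a reparametrization is not listed in Theorem 4. Then it or its inverse sends some ghost out of $\mathcal N$. Sampling neurons from that ghost gives finite networks with bounded output weights that converge to a polynomial, while their images converge to a function outside the polynomials of degree at most $k$.

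## 5 Discussion

**An example.** Let $T,T_0,\dots,T_m$ be independent standard Cauchy variables, and let $g_i>0$. The random weights $v_i=h_i+g_iT_i$ and $\tilde v_i=h_i+g_iT$ give the same threshold network on the simplex, because $v\cdot p$ and $\tilde v\cdot p$ have the same Cauchy law. By (1), their reciprocals also give the same network. This agrees with the classical fact that $\sum p_i/(h_i+g_iT)$ is again a Cauchy variable (Letac, 1977).

**Rules that are not invertible.** For $g_j\in\Gamma$ and $y_j\in\overline\Omega$, the finite sum $\Theta(v)=\sum_jg_j/(v\cdot\bar y_j)$ satisfies the hypotheses of Lemma 5. Nonlinear rules that send threshold ghosts to ghosts therefore exist on every bounded convex domain. It is invertibility that singles out the symmetric cones.

Pruning behaves differently. The proof of Lemma 9(i) uses only that $w$ is bounded and $A\mathcal N\subset\mathcal N$. Hence deleting the neurons in any set that is neither null nor of full measure makes some ghost visible.

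**Limitations.** We have not classified the noninvertible rules, and we do not know whether Theorem 4 holds for merely measurable $\Phi$. Nonhomogeneous activations such as tanh have an additional scale parameter and are not covered.

## A Further backgrounds

The explicit ghosts in Appendix B.2 are dual to the Helgason–Ludwig moment conditions for the Radon transform (Ludwig, 1966). Deducing algebraicity from polynomial traces or moments is the idea behind converses of Abel's theorem (Wood, 1984; Henkin and Passare, 1999) and the work of Boman (2021). Appendix B.3 adapts the classical argument for separately algebraic functions (Bochner and Martin, 1948).

The domain $D$ is the elliptic tube over $\mathbb P\Gamma$. It was introduced by Lempert (1993), who related its complex geometry to the Hilbert metric. That taking reciprocals is a nonprojective Hilbert isometry of the simplex goes back to de la Harpe (1993). The new steps here are the action of inversion on ghosts and the passage from a symmetry of ghosts to an automorphism of $D$.

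## B Theoretical details and proofs

By Fubini's theorem, a measurable set of incident pairs (hyperplane, point) is null on a.e. hyperplane if and only if it is null in $H_x(\mathbb R)$ for a.e. $x$. We use this without further comment.

### B.1 Lemma 5

*Proof.* Fix $g\in\Gamma$. Since $\Theta(ig)=-i\Theta(g)$, we have $\Theta(g)\in\Gamma$. Replacing $\nu$ by $\nu-c\delta_g$, we may assume $c=0$. Then

$$
\int\operatorname{sgn}(v\cdot y)\,d\nu(v)=0\quad\text{for a.e. }y\in C\cup(-C). \tag{3}
$$

For a.e. $x\in\Omega$, the set $\{v\mid\Theta(v)\cdot\bar x=0\}$ is $|\nu|$-null. Fix such an $x$ and put $F(v):=\operatorname{sgn}(\Theta(v)\cdot\bar x)$. This function is odd, positively homogeneous of degree zero, and continuous at $|\nu|$-a.e. point.

For $t>0$, the function $\exp(-it\,\Theta(z)\cdot\bar x)$ is bounded and holomorphic on $\mathcal T$. By the Paley–Wiener theorem for tubes, the Fourier transform of its boundary value is supported in the dual cone $\overline C$. We also have

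$$
F(v)=\lim_{R\to\infty}\frac2\pi\int_{1/R}^R\sin\big(t\,\Theta(v)\cdot\bar x\big)\frac{dt}t
$$

with bounded convergence a.e. Hence $\widehat F$ is supported in $\overline C\cup(-\overline C)$.

The invertible matrices $M$ with $M^\top(\overline C\setminus\{0\})\subset C$ form an open set whose closure contains the identity. Take smooth probability densities $\eta_n$ with compact supports in this set that shrink to the identity, and put

$$
F_n(v):=\int F(Mv)\,\eta_n(M)\,dM.
$$

Each $F_n$ is odd, positively homogeneous of degree zero, and smooth away from the origin. Such a function has the form

$$
F_n(v)=\int_{\mathbb S^m}\omega_n(y)\operatorname{sgn}(v\cdot y)\,dy,
$$

where the smooth function $\omega_n$ is a constant multiple of $\widehat{F_n}$ on the sphere (Grafakos, 2008, Propositions 2.4.7 and 4.2.3). By construction, $\omega_n$ is supported in $C\cup(-C)$. So (3) gives $\int F_n\,d\nu=0$, and bounded convergence gives $\int F\,d\nu=0$. ∎

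### B.2 Lemma 6

*Proof.* **Explicit ghosts.** For $f\in C_c^\infty(\Omega)$, let $\mathcal Rf(v)$ be the integral of $f$ over the hyperplane $v$. Differentiating $S[\gamma]$ as a distribution $k+1$ times shows that

$$
\gamma\in\mathcal N\iff\int_{\mathcal V}\gamma(a,b)\,a^{\otimes(k+1)}\,\mathcal Rf(a,b)\,da\,db=0\quad\text{for all }f. \tag{4}
$$

Moreover, $\int\mathcal Rf(a,b)b^j\,db=\int f(x)(a\cdot x)^j\,dx$. Therefore $\chi(a)b^j$ is a ghost whenever $\chi\in C(\overline{\mathbb S_+})$ is orthogonal to the homogeneous polynomials of degree $k+1+j$. Applying (4) to its image under $A$ gives

$$
\int\chi(a)\,b^j\,w(v)\,\phi(v)^{\otimes(k+1)}\,\mathcal Rf(\Phi(v))\,da\,db=0. \tag{5}
$$

**Slicing.** The vector $\partial_b\Phi(v)$ is nonzero and tangent to the cylinder $\mathbb S^{m-1}\times\mathbb R$, so it is not parallel to $\Phi(v)$. Hence $\partial_b\Phi(v)\cdot\bar x\ne0$ for a.e. $x$ on the hyperplane $\Phi(v)$. For a.e. $x$, this inequality therefore holds a.e. on $Y_x$. Where it holds, $v\mapsto a$ is a local diffeomorphism on $Y_x$. Thus a statement valid for a.e. $a$ and all $b\in B_x(a)$ is valid a.e. on $Y_x$.

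For fixed $a$, consider the hypersurface $\{(b,x)\mid\Phi(a,b)\cdot\bar x=0\}$. On it, the product of $db$ and the hyperplane measure equals $dx/|\partial_b\Phi\cdot\bar x|$, off the null set just described. In particular,

$$
\iint\#B_x(a)\,da\,dx\le\mathrm{const}\int_O|\partial_b\Phi|<\infty,
$$

so $B_x(a)$ is finite for a.e. $(a,x)$. Define the tensor-valued measure

$$
\mu_{a,x}:=\sum_{b\in B_x(a)}\frac{w(a,b)\,\phi(a,b)^{\otimes(k+1)}}{|\partial_b\Phi(a,b)\cdot\bar x|}\,\delta_b .
$$

The same change of variables turns (5) into the absolutely convergent identity

$$
\int f(x)\int\chi(a)\int t^j\,d\mu_{a,x}(t)\,da\,dx=0.
$$

Let $f$ vary, and for each $j$ let $\chi$ run through a countable dense family. We obtain, for a.e. $x$ and every $j\ge0$:

$$
\int t^j\,d\mu_{a,x}(t)\ \text{ agrees for a.e. }a\text{ with a homogeneous polynomial of degree }k+1+j. \tag{6}
$$

Fix such an $x$.

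**Proof of (ii).** Put

$$
Q(a,\zeta):=\int\frac{P(a,\zeta)-P(a,t)}{\zeta-t}\,d\mu_{a,x}(t).
$$

By (6), this defines a homogeneous polynomial of degree $k+\deg P$. Since $P(a,\cdot)$ vanishes at every atom, only the atom $b$ contributes when $\zeta=b\in B_x(a)$. This gives (2).

**Proof of (i).** Pair $\mu_{a,x}$ with $e^{\otimes(k+1)}$ to get a scalar measure $\mu_a$. By Fubini's theorem, we can choose $e\in\mathbb R^m$ so that no atom is lost for a.e. $a$. For a homogeneous symmetric polynomial $s$ in $N$ variables, put

$$
I_N[s](a):=\frac1{N!}\int s(t)\prod_{i<j}(t_i-t_j)^2\,d\mu_a^{\otimes N}(t).
$$

By (6), $I_N[s]$ is a homogeneous polynomial in $a$, of degree $N(k+N)+\deg s$.

The number $\#B_x(a)$ is the largest $N$ with $I_N[1](a)\ne0$. Each $I_N[1]$ is either identically zero or nonzero a.e., so $\#B_x(a)$ is a.e. equal to a constant $N$. For this $N$ we have $I_N[s]=I_N[1]\,s(b_1,\dots,b_N)$, where the $b_i$ are the atoms.

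Let $p_l(a)$ be the $l$-th elementary symmetric function of the atoms. It is a homogeneous rational function of degree $l$, and $I_N[1]\,p_l^{\,n}$ is a polynomial for every $n$. By unique factorization, $p_l$ is a polynomial. Hence $P_x(a,\zeta):=\prod_i(\zeta-b_i)$ is a homogeneous polynomial. It vanishes a.e. on $Y_x$, and so everywhere on $Y_x$.

By continuity and homogeneity, for every real $a$ all roots of $P_x(a,\cdot)$ lie in the real interval $a\cdot\overline\Omega$. Thus $P_x$ is hyperbolic with respect to $(0,-1)\in\Gamma$ and has no zero in $\Gamma$. By Gårding (1959), it is hyperbolic with respect to every vector in the same component of $\{P_x\ne0\}$, hence with respect to every vector of $\Gamma$. This means that $P_x$ has no zero in $\mathcal T$, and therefore none in $D$. ∎

### B.3 Lemma 7

*Proof.* For $x$ as in Lemma 6, let $Q_x$ be the polynomial in (2) for $P=P_x$. Put

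$$
W_x:=\{(z,z')\mid P_x(z)=0,\ z'=[a':b']\in H_x,\ Q_x(z)\in\mathbb C\,a'^{\otimes(k+1)}\}.
$$

This closed algebraic set contains the graph of $\Phi$ over $Y_x$. It has at most one point over each $z$ with $Q_x(z)\ne0$. The roots in Lemma 6(i) are simple, so the right side of (2) is nonzero. For a.e. $x$ we therefore have:

(a) for a.e. $a\in\mathbb S_+$, every point of $W_x$ with $z=[a:b]$ lies on the graph of $\Phi$;

(b) the graph of $\Phi^{-1}$ over almost all of $H_x(\mathbb R)$ lies in an algebraic set of dimension at most $m-1$.

**A variety through part of the graph.** Choose affinely independent $x_0,\dots,x_m\in\Omega$ such that (b) holds at a.e. point of each segment $[x_0,x_i]$. Use the coordinates $t_i:=-(v'\cdot\bar x_i)/(v'\cdot\bar x_0)$, restricted to $t\in(0,\infty)^m$, and write $t=(t_1,t')$. The level sets of $t_i$ lie in the hyperplanes $H_x$ with $x\in[x_0,x_i]$.

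Let $u(t)\in\mathbb R^m$ be the affine coordinates of $\Phi^{-1}(v')$ in the chart $a_1\ne0$. Applying (b) to the level sets of $t_1$ and of $t_2$ gives two facts.

- For a.e. $t_1$, each $u_i(t_1,\cdot)$ satisfies a nontrivial polynomial equation $R_i(t',u_i)=0$ a.e.
- For a.e. $t'$, each $u_i(\cdot,t')$ satisfies a nontrivial polynomial equation in $(t_1,u_i)$ a.e.

Restrict $t_1$ to a set $I$ of positive measure on which the $R_i$ have degree at most some $n$. Let $\mathbf e(t',u)$ be the vector of all monomials of degree at most $n$ in $(t',u)$. Let $V(t_1)$ be the smallest subspace containing $\mathbf e(t',u(t_1,t'))$ for a.e. $t'$.

Draw $s_1,s_2,\dots$ independently from a positive density on $(0,\infty)^{m-1}$. For a.e. $t_1$, finitely many of the vectors $\mathbf e(s_l,u(t_1,s_l))$ almost surely span $V(t_1)$. After shrinking $I$, we can thus fix $s_1,\dots,s_p$ that have this spanning property for all $t_1\in I$ and satisfy the second fact above. Then

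$$
y(t_1):=\big(t_1,u(t_1,s_1),\dots,u(t_1,s_p)\big)
$$

lies on a fixed algebraic curve for a.e. $t_1\in I$.

Consider the complex triples $(y,t',u)$ such that $y=(t_1,y_1,\dots,y_p)$ is on this curve and $\mathbf e(t',u)\in\operatorname{span}_l\mathbf e(s_l,y_l)$. Keep those for which only finitely many $u$ share the same $(y,t')$. They form a constructible set of dimension at most $m$. It contains $(y(t_1),t',u(t))$ for a.e. $t$ with $t_1\in I$, since the span condition implies the equations $R_i=0$.

Projecting and taking an irreducible component, we obtain an irreducible variety $Z\subset\mathbb P\times\mathbb P$ of dimension at most $m$ such that

$$
E:=\{v'\in O'\mid(\Phi^{-1}(v'),v')\in Z\}
$$

has positive measure. Both $E$ and $\Phi^{-1}(E)$ are Zariski dense. So $\dim Z=m$, both projections are dominant, and $Z$ is defined over $\mathbb R$. Let $N_Z$ be the number of points of $Z$ over a generic second coordinate.

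**The whole graph.** Bertini's theorem states that, under a morphism from an irreducible variety whose image has dimension at least two, the preimage of a generic hyperplane is irreducible (Lazarsfeld, 2004, Theorem 3.3.1). Hence for a.e. $x$, the set $Z_x:=\{(z,z')\in Z\mid z'\in H_x\}$ is irreducible of dimension $m-1$, and has $N_Z$ points over a generic point of $H_x$.

Let $X$ be the set of such $x$ for which the preceding a.e. statements hold and $E$ has positive measure in $H_x(\mathbb R)$. Then $X$ has positive measure.

Fix $x\in X$. Points of the graph are Zariski dense in $Z_x$, so $Z_x\subset W_x$. The map $(z,z')\mapsto[a]$, where $z=[a:b]$, is defined on $Z_x$ because $P_x(0,1)=1$. It is dominant because $v\mapsto a$ is a local diffeomorphism a.e. on $Y_x$. It is therefore a local isomorphism off a proper subvariety.

It follows that the real points of $Z_x$ not covered by (a) project to a null subset of $H_x(\mathbb R)$. Consequently,

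$$
\text{for a.e. }v'\in H_x(\mathbb R),\text{ the only possible real point of }Z\text{ over }v'\text{ is }(\Phi^{-1}(v'),v'). \tag{7}
$$

The nonreal points of a real fiber come in conjugate pairs. Taking $v'\in E$ in (7) shows that $N_Z$ is odd. So every generic real fiber has a real point, and (7) shows that $E$ has full measure in $H_x(\mathbb R)$.

Thus $E$ contains a.e. hyperplane that meets $X$ in positive measure. For every $y\in\Omega$, since $m\ge2$,

$$
\int_{\mathbb S_+}\mathcal R1_X(a,a\cdot y)\,da=\mathrm{const}\int_X\frac{dx}{|x-y|}>0 .
$$

Hence a.e. $y\in\Omega$ belongs to $X$, and $E$ has full measure. By continuity, $Z$ contains the whole graph, so it is the Zariski closure of the graph. Claim (i) follows from $Z_x\subset W_x$ and Lemma 6(i). Claim (ii) follows from (7). ∎

### B.4 Lemma 8

*Proof.* Let $Z^\circ$ be a dense Zariski open subset of $Z$ on which both projections are local biholomorphisms. We claim that

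$$
z\in D\iff z'\in D\qquad\text{for }(z,z')\in Z^\circ. \tag{8}
$$

Suppose $z'\in H_x$ for some $x\in\overline\Omega$. Choose $x_n\to x$ satisfying Lemma 7(i), and $z_n'\in H_{x_n}$ with $z'_n\to z'$. These lift to points $(z_n,z'_n)\in Z$ with $z_n\to z$. Since $z_n\notin D$ and $D$ is open, $z\notin D$. The same argument for $A^{-1}$ gives the other implication.

**Real and nonreal boundary points.** Call $z\in\partial D$ *one-sided* if there is a nonempty open set of tangent vectors at $z$ with the following property. Every $C^1$ curve $c$ with $c(0)=z$ and $c'(0)$ in that set satisfies $c(t)\in D$ and $c(-t)\notin D$ for small $t>0$. This notion is invariant under local diffeomorphisms that respect $D$.

*A point $v\in\mathcal V$ lies in $\partial D$ and is not one-sided.* Consider $c(t)=[v+t\xi]$, and regard $h:=\operatorname{Im}\xi$ as an affine function of $x$. Let $J$ be the intersection of the hyperplane $v$ with $\Omega$.

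- If $h$ has no zero on $\overline J$, then $c(t)\in D$ for all small $t\neq0$, by compactness.
- If $h$ has a zero in $J$ and is not parallel to $v$, then $h$ and $v+t\operatorname{Re}\xi$ have a common zero in $\Omega$ for all small $t$. So $c(t)\notin D$.

The first case shows that $v\in\partial D$. The two cases together cover a dense set of $\xi$, and neither distinguishes $t$ from $-t$.

*Every nonreal $z\in\partial D$ is one-sided.* The affine functions $\operatorname{Re}z$ and $\operatorname{Im}z$ are independent and have a common zero. So $x\mapsto z\cdot\bar x$ maps $\overline\Omega$ onto a compact convex set $K\subset\mathbb C$ with nonempty interior. Since $z\in\partial D$, we have $0\in\partial K$.

Take an interior point $\zeta$ of $K$, and let $\xi=(0,-\zeta)$ be the constant function $\zeta$. There is $\delta>0$ such that, for $0<t<1$, the set $K+t\zeta$ has distance at least $\delta t$ from $0$, while $K-t\zeta$ contains the disc of radius $\delta t$ about $0$.

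Replacing $\xi$ by a nearby $\xi'$ changes these convex images by less than $\delta t$ in Hausdorff distance. Hence $[z+t\xi']\in D$ and $[z-t\xi']\notin D$, as required.

**Birationality.** Choose $v'\in\mathcal V$ as in Lemma 7(ii) such that its fiber consists of $N_Z$ points of $Z^\circ$. By (8), each point $(z,v')$ of the fiber gives a local biholomorphism that sends $v'$ to $z$ and respects $D$. So $z$ lies in $\partial D$ and is not one-sided, which forces $z$ to be real. Lemma 7(ii) now gives $N_Z=1$.

The same holds for the other projection. Thus $Z$ is the graph of a real birational map, which we again denote by $\Phi$.

**Holomorphy on $D$.** Let $\Pi:=\mathbb C\setminus(-\infty,0]$. For $x,y\in\overline\Omega$, the function $\rho_{xy}$ maps $D$ into $\Pi$. Indeed, $\rho_{xy}(z)=-s\le0$ would make $z$ vanish at $(x+sy)/(1+s)\in\overline\Omega$.

By (8), $\rho_{xy}\circ\Phi$ is holomorphic with values in $\Pi$ on the complement in $D$ of a proper subvariety. Since $\Pi$ is conformally a disc, Riemann's extension theorem and the maximum principle extend it to a holomorphic map $D\to\Pi$. The functions $\rho_{x_ix_0}$ for affinely independent $x_i$ are coordinates, so $\Phi$ is holomorphic on $D$ and maps $D$ into $D$. The same is true of $\Phi^{-1}$. Both maps are real, so they restrict to inverse bijections of $\mathbb P\Gamma$.

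**Isometry.** Write distinct points $u,v\in\mathbb P\Gamma$ as $[p+sq]$ and $[p+s'q]$, where $p,q\in\partial\Gamma$ represent the ends of the chord through them. Then $d(u,v)=|\log(s/s')|$. The map $\zeta\mapsto[p+\zeta q]$ sends $\Pi$ into $D$. Hence $\zeta\mapsto\rho_{xy}(\Phi[p+\zeta q])$ is a holomorphic self-map of $\Pi$ that preserves the positive axis.

On that axis, the hyperbolic distance of $\Pi$ is a constant multiple of $|\log(s/s')|$. The Schwarz–Pick lemma therefore gives

$$
\Big|\log\frac{\rho_{xy}(\Phi u)}{\rho_{xy}(\Phi v)}\Big|\le d(u,v).
$$

Taking the supremum over $x,y$ yields $d(\Phi u,\Phi v)\le d(u,v)$. The same bound for $\Phi^{-1}$ gives equality. ∎

### B.5 Lemma 9

*Proof.* We use the following observation twice. If a tensor-valued polynomial in $a\in\mathbb R^m$ equals $q(a)\,a^{\otimes(k+1)}$ a.e., then $q$ agrees a.e. with a polynomial. This holds because $a_1^{k+1}$ and $a_2^{k+1}$ are coprime.

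(i) Take $P(v)=v\cdot\bar x$ in Lemma 6(ii). Then $w(a,a\cdot x)\,a^{\otimes(k+1)}$ agrees a.e. with a homogeneous polynomial of degree $k+1$. By the observation, $w$ is a.e. equal to a constant $\kappa(x)$ on $H_x(\mathbb R)$. Thus $\kappa(x)=\kappa(y)$ for a.e. pair of points on a.e. hyperplane, and hence for a.e. $(x,y)\in\Omega^2$. So $w$ is constant a.e.

(ii) Take $P(v)=v^\#\cdot\bar x$, and write $v^\#=\lambda(v)\Phi(v)$ for $v\in O$. On $Y_x$ we have $\partial_bP=\lambda\,\partial_b\Phi\cdot\bar x$, so (2) becomes

$$
Q=\pm w\lambda\,\phi^{\otimes(k+1)}.
$$

Here $|w|\asymp1$, $|\lambda|\asymp|v^\#|$ and $\deg Q=k+r-1$. Therefore $|Q(v)|\asymp|v^\#|\,|v|^k$ on the cone over $Y_x$, with constants independent of $x$.

Substitute $v=u^\#$, where $u=(a,a\cdot x)$ and $a\in\mathbb R^m$. The tensor $Q(u^\#)$ is a multiple of $a^{\otimes(k+1)}$. By the observation and the identity $(u^\#)^\#=\det(u)^{r-2}u$, there is a polynomial $q_x$ of fixed degree such that

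$$
|q_x(u)|\asymp|\det u|^{r-2}\,|u^\#|^k\,|u|^{-k}\qquad\text{whenever }u\cdot\bar x=0,\ u\ne0. \tag{9}
$$

So far this holds for a.e. $x$. The constants and the degree are uniform, so taking limits of the polynomials gives (9) for every $x\in\Omega$.

Put $c:=c_3+\dots+c_r$. For $\varepsilon>0$, the plane $\{tc_1+sc_2-\varepsilon(t+s)c\mid t,s\in\mathbb R\}$ meets $\overline\Gamma$ only at $0$. By separation, it is annihilated by $\bar x$ for some $x\in\Omega$. Apply (9) to

$$
u_\varepsilon(t):=tc_1+c_2-\varepsilon(1+t)c .
$$

We have $\det u_\varepsilon=\pm\varepsilon^{r-2}\,t(1+t)^{r-2}$. As $\varepsilon\to0$, we also have

$$
\varepsilon^{3-r}u_\varepsilon^\#\to\pm\, t(1+t)^{r-3}c,\qquad u_\varepsilon\to tc_1+c_2 .
$$

Divide (9) by $\varepsilon^{(r-2)^2+k(r-3)}$ and pass to a subsequential limit. This gives a polynomial $q$ in one real variable with

$$
|q(t)|\asymp|p(t)|\,(1+t^2)^{-k/2},
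$$

where $p$ is a product of powers of $t$ and $1+t$. The ratio $q/p$ is bounded near the zeros of $p$, so it is a nonzero polynomial. If $k\ge1$ it tends to zero at infinity, which is impossible. ∎

### B.6 Theorem 4 and Corollary 10

*Proof of Theorem 4.* The operators $\kappa A_L$ are symmetries by §2.3. If $k=0$ and $\Gamma$ is symmetric, Lemma 5 with $\Theta=\iota$ gives $A_\iota\mathcal N\subset\mathcal N$. Since $A_\iota$ is an involution, it is a symmetry. By Lemma 8, $\iota$ induces a Hilbert isometry, which is not projective when $r\ge3$.

Conversely, let $A=(\Phi,w)$ be a symmetry. By Lemma 8 and Theorem 3, $\Phi$ is induced on $\mathbb P\Gamma$ either by some $L$, or by some $L\iota$ with $\Gamma$ symmetric of rank at least three. Since $\Phi$ is rational, the same formula holds a.e. on $\mathcal V$.

In the first case, Lemma 9(i) shows that $A_L^{-1}A$ is a scalar. In the second case, Lemma 9(ii) applied to $A_L^{-1}A$ gives $k=0$, and then $A_\iota A_L^{-1}A$ is a scalar by Lemma 9(i).

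For $k=0$, the homomorphism $A\mapsto\Phi|_{\mathbb P\Gamma}$ is therefore onto the isometry group, and its kernel consists of the scalars. ∎

*Proof of Corollary 10.* Suppose the claim fails for some $\varepsilon$. Take counterexamples $\nu_n=\sum_j\beta_j\delta_{v_j}$ for $\delta=1/n$. After passing to a subsequence, they converge weakly-$*$ to a signed measure $\nu$ on $K$.

The maps $v\mapsto\operatorname{sgn}(v\cdot\bar x)$ and $v\mapsto\operatorname{sgn}(v^{-1}\cdot\bar x)$ are continuous from $K$ to $L^1(\Omega)$. Their integrals against $\nu_n$ therefore converge in norm. The first limit is zero, while the second has norm at least $\varepsilon$. This contradicts Lemma 5. ∎
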